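# Counting weighted covariances: a dimension criterion for independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Component Analysis (ICA) can be carried out by simultaneous diagonalization of the covariance matrices of Gaussian-weighted data. We show that the dimension of their linear span already decides whether independent components exist. For a nondegenerate random vector in $\mathbb R^d$ with finite covariance and no independent Gaussian component, weighted with its own covariance, this dimension is at least $d$. It equals $d$ exactly when the ICA model holds. Our main result is an inverse theorem. If the whitened weighted covariances of such a vector and their squares span $d+k$ dimensions, then the vector splits into at least $d-k$ independent blocks, at least $d-2k$ of which are single sources. Both bounds are attained for every $k\le d/2$. A version for an arbitrary fixed Gaussian window needs no moments and allows Gaussian components. The proofs use the poles of the weighted covariance at complex centres.

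## 1 Introduction

Independent Component Analysis looks for linear coordinates in which a random vector has independent entries (Comon, 1994). Principal components exist whenever the covariance does, but independent components usually do not exist. Often one can only split the data into independent blocks (Cardoso, 1998; Theis, 2006). It is therefore natural to ask whether the amount of independence in the data can be seen before any coordinates are chosen.

Many ICA methods build a family of matrices which the unmixing matrix must diagonalize. JADE uses slices of the fourth cumulant (Cardoso and Souloumiac, 1993), and Yeredor (2000) uses Hessians of the cumulant generating function. Todros and Hero (2013) use covariances of data weighted by Gaussian densities. Anderson et al. (2015) apply such weights to heavy-tailed sources.

The closest work to ours is MWeICA (Bedychaj, Spurek, Struski and Tabor, 2019). Its theoretical result is a converse: a matrix which diagonalizes all Gaussian-weighted covariances is an unmixing matrix. This certifies a given candidate. Statistical tests of the model also usually depend on a candidate, either estimated (Matteson and Tsay, 2017) or fixed as the inverse square root of the covariance (Liu, Wang and Lopes, 2026).

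Under the ICA model each of these families spans at most $d$ dimensions. Overcomplete methods use a similar fact when they search the span for matrices of rank one (Podosinnikova et al., 2019; Wang and Seigal, 2024). These works assume independence and deduce that the span is small.

In this paper we prove that a small span forces independence. Let $\mathbf X$ be nondegenerate, with identity covariance and no independent Gaussian component. Let $C_m$ be its covariance under the weight $\mathcal N(m,I)$.

- The matrices $C_m$ span at least $d$ dimensions, with equality exactly when $\mathbf X$ has an unmixing matrix (Theorem 3.1).
- If the matrices $C_m$ and $C_m^2$ span $d+k$ dimensions, then $\mathbf X$ splits into at least $d-k$ independent blocks, of which at least $d-2k$ are scalars (Theorem 3.2).

Neither statement assumes that the matrices commute or have any zero entries. We also determine which systems of linear equations on the $C_m$ can replace their diagonality, given that $C_0$ is diagonal. In particular, $d$ equations per centre suffice in place of $d(d-1)/2$ (Theorem 4.6). We know of no earlier results of this kind. The dimension bound fails for cumulants up to any fixed order (Section 5).

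The idea is to move the centre $m$ into $\mathbb C^d$. There $C_m$ has poles along a hypersurface, and its leading coefficients are matrices of rank one. Curved pieces of this hypersurface, and pieces which cross obliquely, add dimensions to the span.

Entire characteristic functions have been used in decomposition problems since Cramér (1936); see Linnik and Ostrovskii (1977). Our dimension count uses the classical inequality for products of linear spaces associated with Hopf (1941).

Section 2 introduces the weights, Section 3 states the criterion, and Section 4 proves it. Section 5 shows that the bounds are sharp.

## 2 Weighted data

Throughout, $\mathbf X$ is a random vector in $\mathbb R^d$ which is *nondegenerate*, that is, not concentrated on an affine hyperplane. We assume no density, and no moments unless $\operatorname{cov}\mathbf X$ is mentioned.

Fix a positive definite matrix $\Sigma$. By $\mathbf X_{[m]}$ we denote a vector whose law is the law of $\mathbf X$ multiplied by the normal density $\mathcal N(m,\Sigma)$ and normalized. MWeICA uses $\Sigma=\operatorname{cov}\mathbf X$. We put
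$$
C_m=\operatorname{cov}\mathbf X_{[m]},\qquad
\mathcal L_1=\operatorname{span}\{C_m: m\in\mathbb R^d\},\qquad
\mathcal L_2=\operatorname{span}\{C_m,\ C_m\Sigma^{-1}C_m: m\in\mathbb R^d\},
$$
and $r_i=\dim\mathcal L_i$. Each $C_m$ is positive definite. It is also real analytic in $m$, so the centres in any ball give the same spaces.

Replacing $(\mathbf X,\Sigma)$ by $(W^T\mathbf X+b,\,W^T\Sigma W)$, with $W$ invertible, replaces $\mathcal L_i$ by $W^T\mathcal L_iW$. We may therefore take $\Sigma=I$ in proofs. If $\Sigma$ is block diagonal, the weight factorizes. In that case the blocks of $\mathbf X$ are independent if and only if those of $\mathbf X_{[m]}$ are.

The *Gaussian dimension* $g(\mathbf X)$ is the largest $g$ such that $W^T\mathbf X=(\mathbf X',\mathbf G)$ for some invertible $W$, where $\mathbf G$ is a $g$-dimensional Gaussian vector independent of $\mathbf X'$.

**Observation 2.1.** *We have $g(\mathbf X_{[m]})=g(\mathbf X)$.*

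*Proof.* Take a law with an independent Gaussian block $y$ and multiply it by the exponential of a quadratic polynomial. The result has the form $e^{q(x,y)}\lambda(dx)\,dy$ with $q$ quadratic. If its mass is finite, the part of $q$ which is quadratic in $y$ is negative definite. Completing the square shows that $y-Kx$ is Gaussian and independent of $x$, for some matrix $K$. We apply this to the weight and to its reciprocal. ∎

A weight which does not factorize may turn dependent data into independent data. This cannot happen for $\Sigma=\operatorname{cov}\mathbf X$. The proof in Bedychaj et al. (2019) treats the weight as a product, so we supply this step.

**Observation 2.2.** *Let $\Sigma=\operatorname{cov}\mathbf X$ and let $W$ be invertible. If $W^T\mathbf X_{[0]}$ has independent components, then so has $W^T\mathbf X$.*

*Proof.* We may take $W=I$. Let $P=\Sigma^{-1}$, let $J$ be its off-diagonal part, and put $q(x)=x^TJx/2$. The law of $\mathbf X$ is $e^q\lambda$, where $\lambda$ is a product of $\sigma$-finite measures.

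Take independent copies $\mathbf X^{(a)}$, $a\in\mathbb Z/d$, and set $\tilde{\mathbf X}^{(a)}_i=\mathbf X^{(a+i)}_i$. This rearrangement preserves $\lambda^{\otimes d}$, so
$$
\mathbb E\exp\sum_a\big(q(\tilde{\mathbf X}^{(a)})-q(\mathbf X^{(a)})\big)=1 .
$$
Each $\tilde{\mathbf X}^{(a)}$ has independent components, so the exponent has mean $-\frac d2\operatorname{tr}(J\Sigma)$. By Jensen's inequality,
$$
0\le\operatorname{tr}(J\Sigma)=d-\sum_iP_{ii}\Sigma_{ii}.
$$
The Cauchy–Schwarz inequality gives $P_{ii}\Sigma_{ii}\ge1$, with equality only if $e_i$ is an eigenvector of $\Sigma$. Hence $\Sigma$ is diagonal and the weight factorizes. ∎

The squares in $\mathcal L_2$ appear automatically if the width of the weight is varied. Let $\mathcal L_\infty$ be the span of the covariances under all weights $\mathcal N(m,\tau\Sigma)$, $\tau>0$.

**Observation 2.3.** *We have $\mathcal L_2\subset\mathcal L_\infty$.*

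*Proof.* Take $\Sigma=I$ and $u(t,z)=\log\mathbb E\exp(z\cdot\mathbf X-t|\mathbf X|^2/2)$ for $t>0$. The matrices $H=\nabla_z^2u$ span $\mathcal L_\infty$, so their derivatives lie in this space. Differentiating $\partial_tu=-\frac12(\Delta u+|\nabla u|^2)$ twice in $z$ gives
$$
H^2=-\partial_tH-\tfrac12\Delta H-(\nabla u\cdot\nabla)H\in\mathcal L_\infty .\qquad∎
$$

This is a form of the covariance equation of stochastic localization (Eldan, 2013).

## 3 Construction of the dimension criterion

An *unmixing matrix* for $\mathbf X$ is an invertible $W$ such that $W^T\mathbf X$ has independent components. Our first result decides whether one exists.

**Theorem 3.1.** *Let $g(\mathbf X)=0$. Then $r_1\ge d$, with equality if and only if $\mathbf X_{[0]}$ has an unmixing matrix. If $\Sigma=\operatorname{cov}\mathbf X$, then $r_1=d$ if and only if $\mathbf X$ has an unmixing matrix.*

The main theorem says how much independence remains when the dimension is not minimal. It holds for every nondegenerate law and every positive definite $\Sigma$.

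**Theorem 3.2.** *Let $g=g(\mathbf X)$ and define the excess*
$$
k=r_2-(d-g)-\min(g,1).
$$
*Then $k\ge0$, and there is a matrix $W$ with $W^T\Sigma W=I$ such that*
$$
W^T\mathbf X=(\mathbf Y_0,\mathbf Y_1,\dots,\mathbf Y_c),\qquad c\ge d-g-k,
$$
*where the blocks are mutually independent and only $\mathbf Y_0$ may be empty. The blocks $\mathbf Y_1,\dots,\mathbf Y_c$ have Gaussian dimension zero, and at least $d-g-2k$ of them are scalars. If $k=0$, all of them are scalars and $\mathbf Y_0$ is Gaussian or empty.*

By Observation 2.3, the bounds remain true with $\dim\mathcal L_\infty$ in place of $r_2$. For the MWeICA weights the excess measures dependence from both sides.

**Corollary 3.3.** *Let $\Sigma=\operatorname{cov}\mathbf X$.*

1. *$\mathbf X$ has an unmixing matrix if and only if $k=0$.*
2. *Let $g(\mathbf X)=0$. Let $p$ be the least number such that, in some linear coordinates, $\mathbf X$ consists of $d-p$ scalars and one $p$-dimensional block, all mutually independent. Then*
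$$
p/2\le k\le p(p-1)/2 .
$$

The proofs are in Section 4. The dimensions can be examined on a sample with no optimization over $W$.

**Algorithm 1.** The input is a sample $x_1,\dots,x_N\in\mathbb R^d$, $d\ge2$.

1. Centre the sample and whiten it by the inverse square root of its covariance.
2. Draw $D=d(d+1)/2$ independent centres $m_i$ from $\mathcal N(0,I)$.
3. Compute the covariance $\hat C_i$ of the whitened sample with weights $\mathcal N(m_i,I)(x_j)$.
4. Treating matrices as vectors, return the singular values of the list $(\hat C_i)_i$ and those of the list $(\hat C_i,\hat C_i^2)_i$.

**Proposition 3.4.** *Let the sample consist of independent copies of $\mathbf X$, and let $\Sigma=\operatorname{cov}\mathbf X$. Keep the centres fixed as $N\to\infty$. Almost surely the singular values converge, and the two lists have exactly $r_1$ and $r_2$ nonzero limits, respectively.*

*Proof.* Suppose that the population matrices at the first few centres span a proper subspace of $\mathcal L_i$. By analyticity, the centres whose matrices stay in that subspace form a null set. Hence $D$ random centres almost surely give all of $\mathcal L_i$.

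The weighted sample moments are averages of functions $x\mapsto f(Bx+b)$, where $f$ is continuous and vanishes at infinity. Such a function depends continuously, in the supremum norm, on $b$ and on invertible $B$. The strong law of large numbers, applied to the whitening parameters and to these averages, gives the convergence of each $\hat C_i$. ∎

When $g(\mathbf X)=0$, the $(d+1)$-st singular value of the first list is thus an index whose limit vanishes exactly when the ICA model holds.

## 4 Theory: complex centres

In this section $\Sigma=I$ unless stated otherwise. On $\mathbb C^d$ we use the bilinear product $z\cdot w=\sum_j z_jw_j$, and orthogonality refers to this product. We write $n\odot n'=nn'^T+n'n^T$, and $S^2U$ for the symmetric matrices with range in a subspace $U$. By $L_i$ we denote the complexification of $\mathcal L_i$, which has complex dimension $r_i$.

Consider the entire function
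$$
F(z)=\mathbb E\exp\big(z\cdot\mathbf X-|\mathbf X|^2/2\big),\qquad |F(z)|\le e^{|z|^2/2}. \tag{1}
$$
It is positive on $\mathbb R^d$, and $F/F(0)$ is the Laplace transform of $\mathbf X_{[0]}$. Let $Z$ be its zero set. Outside $Z$ we put
$$
H=\nabla^2\log F=\frac{\nabla^2F}{F}-\frac{\nabla F\,\nabla F^T}{F^2}.
$$
For real $m$ we have $H(m)=C_m$. The identity theorem then gives
$$
H(z)\in L_1,\qquad H(z)^2\in L_2\qquad\text{for all }z\in\mathbb C^d\setminus Z. \tag{2}
$$

We use the following standard facts on complex hypersurfaces (Chirka, 1989).

- The set $Z$ is a locally finite, possibly empty, union of irreducible components $\Gamma$.
- The smooth points of $\Gamma$ form a connected manifold, dense in $\Gamma$. The points of $\Gamma$ where $Z$ itself is smooth are also dense in $\Gamma$.
- Locally, $F$ is a nonvanishing holomorphic function times a product of powers of reduced defining functions of the components.

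A *normal* of $\Gamma$ is a nonzero vector orthogonal to its tangent space at a smooth point. Let $V(\Gamma)$ be the span of the normals of $\Gamma$, and let $V_*$ be the sum of all the spaces $V(\Gamma)$. Since $F(\bar z)=\overline{F(z)}$, the conjugate of a component is a component. Thus $V_*$ is the complexification of a real subspace. We call such subspaces real and identify them with their real parts.

If $v\perp V(\Gamma)$, then
$$
\Gamma+\mathbb Cv=\Gamma. \tag{3}
$$
Indeed, the constant field $v$ is tangent to the smooth part of $\Gamma$. The complex line in direction $v$ through a smooth point therefore lies in $\Gamma$ locally, and hence entirely. Taking closures gives (3).

### Poles and their absence

**Lemma 4.1.** *Let $f$ be the lowest nonzero homogeneous term of the Taylor series of $F$ at $p\in Z$. Wherever $f\ne0$, the matrix $\nabla^2\log f$ lies in $L_1$ and its square lies in $L_2$. In particular, $nn^T\in L_1$ for every normal $n$.*

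*Proof.* If $f$ has degree $\kappa$, then $\varepsilon^{-\kappa}F(p+\varepsilon z)\to f(z)$ locally uniformly as $\varepsilon\to0$. Thus $\varepsilon^2H(p+\varepsilon z)\to\nabla^2\log f(z)$, and the first claim follows from (2).

At a smooth point of $Z$, the form $f$ is a multiple of $(n\cdot z)^\kappa$, so
$$
\varepsilon^2H(p+\varepsilon z)\to-\kappa\,\frac{nn^T}{(n\cdot z)^2}. \tag{4}
$$
The remaining normals are limits of the normals at such points. ∎

**Lemma 4.2.** *Let $u,v\in\mathbb R^d$. If every $V(\Gamma)$ is orthogonal to $u$ or to $v$, then $u^THv$ is constant.*

*Proof.* Write $\partial_u=\sum_j u_j\,\partial/\partial z_j$. By (3), every component is a cylinder in direction $u$ or in direction $v$. Locally we can therefore write $F=e^hf_1f_2$, with holomorphic $h,f_1,f_2$ and $\partial_uf_1=\partial_vf_2=0$. Then $u^THv=\partial_u\partial_vh$. So $u^THv$ extends to an entire function $\eta$, and
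$$
\eta=2\,\partial_u\partial_v\log|F|
$$
in the sense of distributions on $\mathbb C^d$.

On the ball $B(0,R)$, the subharmonic function $\log|F|$ is at most $R^2/2$ by (1), and its mean is at least $\log F(0)$. The mean of $\big|\log|F|\big|$ over this ball is therefore at most $R^2-\log F(0)$.

Fix a smooth radial function $\chi$ with integral one, supported in the unit ball of $\mathbb C^d$. Put $\chi_R(w)=R^{-2d}\chi(w/R)$. Given $z$, take $R=1+|z|$. By the mean value property and integration by parts,
$$
|\eta(z)|=\Big|\int\eta(w)\chi_R(w-z)\,dw\Big|
\le \text{const}\cdot R^{-2d-2}\int_{B(0,2R)}\big|\log|F|\big|.
$$
The right side is bounded independently of $z$. Liouville's theorem completes the proof. ∎

**Lemma 4.3.** *A real vector $v$ lies in $V_*^\perp$ if and only if $Hv$ is constant. Moreover, $\dim V_*=d-g(\mathbf X)$.*

*Proof.* If $v\perp V_*$, then $Hv$ is constant by Lemma 4.2. If $Hv$ is constant, then (4) gives $n\cdot v=0$ for all normals.

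Write a real $z$ as $(a,b)\in V_*\oplus V_*^\perp$. By the first part,
$$
\log F(a,b)=\varphi(a)+b^TKa+\tfrac12b^TGb+\beta\cdot b,
$$
where $G$ is a positive definite block of $C_0$. Substituting $b'=b+G^{-1}Ka$ turns this into a function of $a$ plus a quadratic polynomial in $b'$. By uniqueness of Laplace transforms, $g(\mathbf X_{[0]})\ge\dim V_*^\perp$.

Conversely, an independent Gaussian block of dimension $g$ contributes a factor without zeros to $F$. Then $Z$ is invariant under a $g$-dimensional space of translations, so $\dim V_*\le d-g$. Observation 2.1 finishes the proof. ∎

### Proof of Theorem 3.1

By Lemma 4.3 there is a basis $n_1,\dots,n_d$ of $\mathbb C^d$ consisting of normals. The matrices $n_in_i^T$ are linearly independent and lie in $L_1$. Hence $r_1\ge d$.

Suppose that $r_1=d$, so that these matrices span $L_1$. The only elements of rank one in $L_1$ are then their nonzero multiples. It follows that conjugation permutes the lines $\mathbb Cn_i$. It permutes the lines of the dual basis $w_1,\dots,w_d$ in the same way.

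For $i\neq j$ and all $m$ we have $w_i^TC_mw_j=0$. On the other hand, $\bar w_i^TC_0w_i>0$. Conjugation must therefore fix each line, and we can choose the $w_i$ real.

For $W=(w_1,\dots,w_d)$, the function $\log F(Wz)$ has diagonal Hessian on $\mathbb R^d$. It is a sum of functions of one variable, so $W^T\mathbf X_{[0]}$ has independent components.

Conversely, $\mathbf X_{[m]}$ is an exponential tilt of $\mathbf X_{[0]}$, and tilting preserves independence. An unmixing matrix for $\mathbf X_{[0]}$ thus diagonalizes all $C_m$, which gives $r_1\le d$.

Finally, let $\Sigma=\operatorname{cov}\mathbf X$. Then $\mathbf X$ and $\mathbf X_{[0]}$ have the same unmixing matrices. One direction is Observation 2.2, and the other is the factorization of the weight. ∎

### Two sources of extra dimensions

The first source is a single component whose normal varies.

**Lemma 4.4.** *Let $V=V(\Gamma)$ and let $U\subset\mathbb C^d$ be a subspace with $e=\dim(U+V)-\dim U\ge1$. Modulo $S^2U$, the matrices $nn^T$, with $n$ a normal of $\Gamma$, span at least $e+\dim V-1$ dimensions.*

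*Proof.* Choose a holomorphic normal field $n(y)$ on a small connected chart of $\Gamma$. Its values span $V$, by the identity theorem on the connected smooth part of $\Gamma$. The spaces of functions
$$
\mathcal A=\{u\cdot n(y):u\in U^\perp\},\qquad
\mathcal B=\{v\cdot n(y):v\in\mathbb C^d\}
$$
have dimensions $e$ and $s=\dim V$. For $u\in U^\perp$, the functional $M\mapsto u^TMv$ vanishes on $S^2U$. It sends $nn^T$ to $(u\cdot n)(v\cdot n)$. So it is enough to find $e+s-1$ linearly independent products of an element of $\mathcal A$ with an element of $\mathcal B$.

Expand the functions in power series, and order monomials by degree and then lexicographically. Gaussian elimination gives bases $a_1,\dots,a_e$ and $b_1,\dots,b_s$ whose lowest monomials strictly increase. The lowest monomials of
$$
a_1b_1,\ a_1b_2,\ \dots,\ a_1b_s,\ a_2b_s,\ \dots,\ a_eb_s
$$
then strictly increase as well. These products are therefore independent. ∎

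The second source is an oblique crossing of two components. Here we need the squares.

**Lemma 4.5.** *Suppose that $V(\Gamma)\cap V(\Gamma')=0$ and that these two spaces are not orthogonal. Then $n\odot n'\in L_2$ for some normals $n$ of $\Gamma$ and $n'$ of $\Gamma'$.*

*Proof.* Choose smooth points $y\in\Gamma$ and $y'\in\Gamma'$ whose normals are not orthogonal. Since $V(\Gamma)^\perp+V(\Gamma')^\perp=\mathbb C^d$, there are $v\perp V(\Gamma)$ and $v'\perp V(\Gamma')$ with $y+v=y'+v'$. By (3), this is a smooth point of both components, with the same two normals.

These normals are linearly independent. Near the point, $\Gamma\cap\Gamma'$ is therefore a submanifold $M$ of codimension two. We shrink $M$ so that the two normals are nowhere orthogonal on it.

Choose $p\in M$ where the order of vanishing $\kappa$ of $F$ is least, and let $n,n'$ be the normals at $p$. Take local coordinates $(\zeta_1,\zeta_2,\zeta')$ centred at $p$, with $\Gamma=\{\zeta_1=0\}$ and $\Gamma'=\{\zeta_2=0\}$. The function $F$ vanishes on both components, and to order at least $\kappa$ along $M$. Hence
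$$
F=\sum_{a,b\ge1,\ a+b\ge\kappa}c_{ab}(\zeta')\,\zeta_1^a\zeta_2^b .
$$
Its lowest Taylor term at $p$ is thus a binary form in $n\cdot z$ and $n'\cdot z$, divisible by both. Up to a constant it factors as $f=\prod_j(n_j\cdot z)^{\kappa_j}$, where the $n_j\in\operatorname{span}(n,n')$ are pairwise nonparallel, $n_1=n$ and $n_2=n'$. By Lemma 4.1,
$$
T(z)=\sum_j\kappa_j\frac{n_jn_j^T}{(n_j\cdot z)^2}\in L_1,\qquad T(z)^2\in L_2 .
$$
Taking the leading coefficient at each pole gives $n_jn_j^T\in L_1$ for every $j$.

If there is a third factor, then $n_3=\alpha n+\beta n'$ with $\alpha\beta\ne0$. Expanding $n_3n_3^T$ shows that $n\odot n'\in L_1\subset L_2$.

If there are only two factors, then $T(z)^2$ is a combination of $nn^T$ and $n'n'^T$ plus
$$
\frac{\kappa_1\kappa_2\,(n\cdot n')}{(n\cdot z)^2(n'\cdot z)^2}\ n\odot n'.
$$
The claim follows because $n\cdot n'\neq0$. ∎

### Proof of Theorem 3.2

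For a subspace $U\subset\mathbb C^d$ put $\ell(U)=\dim(L_2\cap S^2U)$.

**STEP 1.** We construct an orthogonal decomposition $V_*=U_1\oplus\dots\oplus U_q$ into nonzero real subspaces, such that every $V(\Gamma)$ lies in one of them and
$$
\ell(U_i)\ge2\dim U_i-1. \tag{5}
$$
If $Z$ is empty, we take $q=0$. Otherwise start with $U=V(\Gamma)$ for any component. It satisfies (5) by Lemmas 4.1 and 4.4.

Suppose that some $V=V(\Gamma)$ is neither contained in $U$ nor orthogonal to $U$. Put $e=\dim(U+V)-\dim U$. We claim that
$$
\ell(U+V)\ge\ell(U)+2e .
$$

If $U\cap V\ne0$, then $\dim V\ge e+1$, and the claim follows from Lemmas 4.1 and 4.4.

If $U\cap V=0$, the same lemmas give $2e-1$ dimensions of $L_2$ inside $S^2V$. The space $U$ is a sum of spaces $V(\Gamma')$, and one of them is not orthogonal to $V$. Lemma 4.5 gives a matrix $n\odot n'\in L_2$ with nonzero $n\in V$ and $n'\in U$. It lies in $S^2(U\oplus V)$ but not in $S^2U\oplus S^2V$. This proves the claim.

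We may thus replace $U$ by $U+V$ and keep (5). After finitely many replacements, every $V(\Gamma)$ is contained in $U$ or orthogonal to $U$.

The resulting space $U$ is real. Indeed, if $V(\Gamma)\subset U$, then $V(\bar\Gamma)$ is not orthogonal to $U$, because $n\cdot\bar n>0$. So $V(\bar\Gamma)\subset U$. In particular $U\cap U^\perp=0$. We put $U_1=U$ and repeat the construction with the remaining components, whose normals all lie in $U^\perp$.

**STEP 2.** Put $U_0=V_*^\perp$, which has dimension $g$. We write matrices in blocks according to $\mathbb R^d=U_0\oplus U_1\oplus\dots\oplus U_q$.

By Lemma 4.2, the blocks $H_{ij}$ with $i\ne j$ are constant, and so is $H_{00}$. Third derivatives of $\log F$ are symmetric, so $H_{ii}$ depends only on the component $z_i\in U_i$ of $z$. With $Q=H(0)$ we obtain, for real $z$,
$$
H(z)=Q+\sum_{i=1}^qD_i(z_i),\qquad D_i(z_i)\in S^2U_i,\quad D_i(0)=0. \tag{6}
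$$

Consider the graph on $\{0,1,\dots,q\}$ in which distinct $i,j$ are adjacent when $Q_{ij}\ne0$. If $g=0$, the vertex $0$ is isolated. Let $c$ be the number of connected components which do not contain $0$. We shall find $q-c$ further dimensions in $L_2$.

Fix $i\ge1$. No nonzero $v\in U_i$ is annihilated by all $D_i(z_i)$, since otherwise $Hv$ would be constant, contrary to Lemma 4.3. For each neighbour $j$ of $i$, the analytic function $z_i\mapsto D_i(z_i)Q_{ij}$ is therefore not identically zero. Choose $z_i\in U_i$ at which none of these finitely many functions vanishes. Write $D_i=D_i(z_i)$ and
$$
R_i=H(z_i)^2-H(0)^2=D_i^2+D_iQ+QD_i\in L_2 .
$$

Choose a root in every connected component of the graph, taking $0$ as the root of its own component. There are $q-c$ vertices which are not roots. We claim that their matrices $R_i$ are linearly independent modulo block diagonal matrices.

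Suppose that $\sum_i t_iR_i$ is block diagonal, with $t_i=0$ at the roots. Put $D_0=0$. Its block at an edge $\{i,j\}$ gives
$$
t_iD_iQ_{ij}+t_jQ_{ij}D_j=0 .
$$
Thus $t_j=0$ implies $t_i=0$ for every neighbour $i\ge1$ of $j$. Starting from the roots, we find that all $t_i$ vanish, as claimed.

**STEP 3.** All matrices counted so far have zero $(0,0)$ block. If $g>0$, then $Q_{00}\ne0$, so $Q$ adds one more dimension. Together with (5) this gives
$$
r_2\ \ge\ \sum_{i=1}^q(2\dim U_i-1)+(q-c)+\min(g,1)\ =\ 2(d-g)-c+\min(g,1).
$$
Equivalently, $c\ge d-g-k$. Since $c\le q\le d-g$, we also get $k\ge0$.

**STEP 4.** Let $E_0,E_1,\dots,E_c$ be the sums of the spaces $U_i$ over the connected components of the graph, with $U_0\subset E_0$. By (6), $H$ is block diagonal for this orthogonal decomposition. Hence $\log F$ is a sum of functions on the spaces $E_j$, and the projections of $\mathbf X_{[0]}$ onto them are mutually independent. The weight factorizes, so the projections $\mathbf Y_j$ of $\mathbf X$ are mutually independent too. We take for $W$ an orthonormal basis adapted to the decomposition.

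For $j\ge1$ we have $E_j\subset V_*$, so $Hv$ is not constant for any nonzero $v\in E_j$. Lemma 4.3, applied to $\mathbf Y_j$, gives $g(\mathbf Y_j)=0$.

If $s$ of the blocks $\mathbf Y_1,\dots,\mathbf Y_c$ are scalars, then $s+2(c-s)\le d-g$. Therefore
$$
s\ge2c-(d-g)\ge d-g-2k .
$$

If $k=0$, then $s=c=d-g$ and $E_0=U_0$. The block $H_{00}$ is constant, so the weighted version of $\mathbf Y_0$ is Gaussian. By Observation 2.1, so is $\mathbf Y_0$. ∎

### Proof of Corollary 3.3

If $k=0$, Theorem 3.2 gives independent scalars and a Gaussian block, which can be unmixed further.

Conversely, suppose that $\mathbf X$ has independent components of variance one. Then $H$ is diagonal. An entry $H_{ii}$ is constant exactly when the $i$-th source is Gaussian, and it then equals $1/2$. By Lemma 4.3 there are $g$ such sources. Thus $r_2\le d-g+\min(g,1)$, and $k=0$.

In part 2, Theorem 3.2 gives $p\le2k$. In the coordinates which define $p$, the matrix $\Sigma$ and all weighted covariances are block diagonal. Hence $r_2\le d-p+p(p+1)/2$, which is the other inequality. ∎

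### Which equations certify independence

The same method shows how much of the diagonality assumption of Bedychaj et al. (2019) can be dropped when the coordinates are given.

**Theorem 4.6.** *Let $\Sigma=I$. Let $\mathcal K$ be a linear space of real symmetric matrices which contains all diagonal matrices. The following are equivalent.*

1. *Every matrix of rank one in $\mathcal K$ is diagonal.*
2. *Every nondegenerate $\mathbf X$ with $C_0$ diagonal and $C_m\in\mathcal K$ for all $m$ has independent components.*

*Proof.* Assume 1, and let $\mathbf X$ be as in 2. On $\mathbb R^d$ the function $u=\log F$ is convex and at most $|z|^2/2$, so it is a tempered distribution. For each symmetric $M$ orthogonal to $\mathcal K$ we have $\operatorname{tr}(M\nabla^2u)=0$, that is, $(\xi^TM\xi)\,\hat u=0$. The support of $\hat u$ therefore lies in $\{\xi:\xi\xi^T\in\mathcal K\}$, which is the union of the coordinate axes.

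The tempered distribution $\hat u$ has order less than some integer $K\geq1$. Such a distribution annihilates every test function whose derivatives of orders less than $K$ vanish on its support (Hörmander, 1990, Theorem 2.3.3, applied after a cutoff). For $i\ne j$ we get $(\xi_i\xi_j)^K\hat u=0$. Thus $\partial_i^K\partial_j^K\log F=0$ on $\mathbb R^d$, and hence on $\mathbb C^d\setminus Z$.

Rescale at a smooth point of $Z$, as in Lemma 4.1. This gives $\partial_i^K\partial_j^K\log(n\cdot z)=0$, so $n_in_j=0$. Every normal thus lies on a coordinate axis, and by connectedness each $V(\Gamma)$ is a single axis. By Lemma 4.2, the off-diagonal entries of $H$ are constant. They vanish at $0$, so $\mathbf X_{[0]}$ and $\mathbf X$ have independent components.

Now suppose that $aa^T\in\mathcal K$ is not diagonal, and scale $a$ so that $|a|^2<1/2$. Let $\nu$ be the law of $\epsilon a+\mathbf G$, where $\epsilon$ is a uniform sign and $\mathbf G\sim\mathcal N(0,\frac12I-aa^T)$ is independent of it. The measure $e^{|x|^2/2}\nu$ is finite. Let $\mathbf X$ have its normalization as law. Then
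$$
C_m=\tfrac12I-\tanh^2(a\cdot m)\,aa^T\in\mathcal K .
$$
This matrix is diagonal for $m=0$ but not for all $m$. So the components of $\mathbf X$ are dependent, and 2 fails. ∎

**Remark.** The $d$ equations $\sum_{j\ne i}M_{ij}=0$, $i=1,\dots,d$, define a space satisfying condition 1. For $M=\xi\xi^T$ they say that every $\xi_i$ equals $0$ or $\sum_j\xi_j$, which leaves at most one nonzero coordinate. So, once $C_0$ is diagonal, it is enough that each coordinate be uncorrelated with the sum of the others under every weight. On $N$ data points these quantities cost $O(Nd)$ operations per centre, against $O(Nd^2)$ for the direct computation of a covariance matrix.

Theorem 3.1 also gives a converse to the dimension bound behind cumulant methods. A *slice* of a cumulant tensor of order at least two is a matrix obtained by fixing all indices but two.

**Corollary 4.7.** *Let $\mathbf S$ be nondegenerate, with $g(\mathbf S)=0$ and $\mathbb Ee^{\delta|\mathbf S|^2}<\infty$ for some $\delta>0$. The slices of its cumulant tensors of all orders span at least $d$ dimensions. Equality holds if and only if $\mathbf S$ has an unmixing matrix.*

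*Proof.* Let $\mathbf X$ have the law of $\mathbf S$ weighted by $e^{\delta|x|^2}$, and take $\Sigma=(2\delta)^{-1}I$. Then $\mathbf X_{[0]}$ has the law of $\mathbf S$, and $g(\mathbf X)=0$. The space $\mathcal L_1$ is spanned by the Taylor coefficients of the Hessian of the cumulant generating function of $\mathbf S$. These are multiples of the slices, so Theorem 3.1 applies. ∎

## 5 Examples

We now test the theorems on distributions for which the spans can be computed. We call a vector *irreducible* if no linear change of coordinates splits it into two nonempty independent blocks.

One fact will be used twice. Suppose that $\Sigma=\operatorname{cov}\mathbf X$ and that $\mathbf X$ is a sum of independent vectors with values in complementary subspaces $E',E''$. Then the Laplace transform of $\mathbf X_{[0]}$ factorizes. Consequently each $V(\Gamma)$ lies in the complexification of $E'$ or of $E''$.

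**Sharpness for the MWeICA weights.** Let $k\le d/2$. Take $k$ planar blocks, each uniform on the vertices of a triangle, and $d-2k$ uniform signs, all independent. Then $r_2\le3k+(d-2k)=d+k$.

Any splitting of this vector expresses the convex hull of its support as a direct sum of polytopes. Each edge direction then lies in one summand space, and the three edge directions of a triangle must lie in the same one. So there are at most $d-k$ blocks and at most $d-2k$ scalar blocks. Both bounds of Theorem 3.2 are attained.

**Sharpness for every block structure.** Let $P$ be a positive definite tridiagonal $p\times p$ matrix with all $P_{i,i+1}\ne0$. Let $\mathbf X$ be the Ising chain on $\{\pm1\}^p$ with probabilities proportional to $e^{x^TPx/2}$, and take $\Sigma=P^{-1}$. Every $C_m$ is diagonal and every $C_mPC_m$ is tridiagonal. Thus $r_2\le2p-1$.

By the edge argument above, a splitting of $\mathbf X$ must partition the coordinates, and the nonzero couplings exclude this. Independent chains of arbitrary lengths therefore give $c=d-k$. When $\Sigma$ is free, the bound on the number of blocks is attained for every list of block sizes.

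**The squares are needed.** Let $d\ge2$, and let $\nu$ be the law of $(\epsilon_1+\epsilon_0,\dots,\epsilon_d+\epsilon_0)$ for independent uniform signs $\epsilon_i$. Its Laplace transform is $\cosh(z_1+\dots+z_d)\prod_i\cosh z_i$. On positive definite matrices consider
$$
P\mapsto\log\int e^{x^TPx/2}\,d\nu-\tfrac12\log\det P .
$$
By Jensen's inequality this function is at least $\frac12\operatorname{tr}(P\operatorname{cov}\nu)-\frac12\log\det P$, so it attains its minimum. At a minimizer, the symmetric vector $\mathbf X$ with law proportional to $e^{x^TPx/2}\nu$ has covariance $P^{-1}$.

For $\Sigma=\operatorname{cov}\mathbf X$ we get $\mathbf X_{[0]}\sim\nu$ and $r_1=d+1$. The normals $e_1,\dots,e_d$ and $\sum_ie_i$ cannot be divided between two complementary proper subspaces. Hence $\mathbf X$ is irreducible. For $d\ge3$, Theorem 3.2 is therefore false with $r_1$ in place of $r_2$.

**All widths together may give only linear dimension.** One might expect $\mathcal L_\infty$ to contain all symmetric matrices whenever $\mathbf X$ is irreducible. This is false. Let
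$$
A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Let $\epsilon_0,\dots,\epsilon_p$ be independent uniform signs, $p\ge1$, and put $K_j=\epsilon_{j-1}A+\epsilon_jB$. Given the signs, draw independent vectors $\mathbf G_j\sim\mathcal N(0,I+K_j/2)$, $j=1,\dots,p$. The vector $\mathbf X=(\epsilon,\mathbf G_1,\dots,\mathbf G_p)$ has dimension $d=3p+1$ and identity covariance.

Since $AB+BA=0$, each $K_j$ has eigenvalues $\pm\sqrt2$. For $S=I+K_j/2$ and $t>0$, the determinant of $I+tS$ therefore does not depend on the signs. Moreover, $S(I+tS)^{-1}=\alpha I+\beta K_j$, where $\alpha$ and $\beta>0$ depend only on $t$. With $z_0=z_{p+1}=0$, averaging over the signs gives
$$
\mathbb E\,e^{s\cdot\epsilon+\sum_j z_j\cdot\mathbf G_j-t|\mathbf X|^2/2}
=c(t)\,e^{\alpha\sum_j|z_j|^2/2}\prod_{j=0}^p\cosh\Big(s_j+\tfrac\beta2\big(z_j^TBz_j+z_{j+1}^TAz_{j+1}\big)\Big).
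$$
For every width and centre, the weighted covariance is thus supported on the groups of variables $(s_j,z_j,z_{j+1})$. Counting entries,
$$
\dim\mathcal L_\infty\le(p+1)+3p+4p+4(p-1)=4d-7 .
$$

Each zero component of the $j$-th factor is a graph over the variables other than $s_j$. Its normals $(1,\beta Bz_j,\beta Az_{j+1})$ span the whole $j$-th group. Consecutive groups overlap, so $\mathbf X$ is irreducible. The linear order of our bound is therefore correct for $\mathcal L_\infty$ as well.

For $p=1$ we obtain an irreducible vector in $\mathbb R^4$ with two coordinates, $\epsilon_0$ and $\epsilon_1$, which are uncorrelated under every spherical Gaussian weight.

**Finitely many cumulants are not enough.** We use a construction of Stanley (1978). Put $q(x,y)=\sum_{|\alpha|=3}y_\alpha x^\alpha$, with $x\in\mathbb R^4$ and $y\in\mathbb R^{20}$. Its mixed second derivatives are quadratic forms in $x$, which span 10 dimensions. It has 10 second derivatives in $x$ alone, and those in $y$ alone vanish. For $z=(x,y)$, the Hessians of $|z|^2/2+\delta q(z)$ thus span at most 21 dimensions, while $d=24$.

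Fix an order $K\ge4$. The Gaussian moments of orders $1,\dots,K$ lie in the interior of the convex hull of the moment vectors of point masses, because a nonzero nonnegative polynomial has positive Gaussian mean. For small $\delta$, some finitely supported law therefore has the cumulants of $|z|^2/2+\delta q$ up to order $K$. This law is nondegenerate and has no Gaussian component, yet its slices up to order $K$ span fewer than $d$ dimensions. Corollary 4.7 cannot be truncated at any fixed order.

## 6 Conclusion

For nondegenerate data with finite covariance and no Gaussian component, the ICA model holds exactly when the MWeICA matrices span $d$ dimensions. Once their whitened squares are included, each extra dimension can lower the number of independent blocks by at most one and the number of single sources by at most two. Both bounds are sharp.

Our results concern exact dimensions. Proposition 3.4 gives convergence on samples, but we have proved no rates and no bounds for matrices which only lie close to a small subspace. It is also open whether a single equation can force the ICA model. A natural candidate is that the variance of the sum of the coordinates equals the sum of their variances under all spherical Gaussian weights.
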